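\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{float}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathcal T}
\newcommand{\ProvedIn}[1]{\noindent\textit{Proved in Appendix~\ref{#1}.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{From $2n$ Pairwise Unit Changes to Weighted Geometric Means:\\
A Tight Bound for AMMs with $n\ge 3$ Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

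\begin{document}
\maketitle

\begin{abstract}
Consider a fee-free automated market maker (AMM) on $n\ge3$ assets that satisfies
validity invariance and Pareto efficiency. Assmann and Degenbaev showed that its
trading orbits are the level sets of a weighted product $\prod_i x_i^{w_i}$ if the
swaps of every token pair commute with every change of units of that pair.

We determine how much of this symmetry is needed. Call it a \emph{pairwise test} to
require that one fixed rescaling of a pair commute with the swaps of that pair.
There are $2n$ pairwise tests that force a weighted product, and no $2n-1$ do, even
among pools with a strictly concave analytic invariant. If a test may cover the swaps
among $k$ tokens, where $2\le k<n$, the exact number is $n+\lceil n/(k-1)\rceil$.
The upper bound rests on a transitivity law for invariance under the unit of a single token.

When each test rescales only one token, we give a necessary and sufficient cut
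condition for a family of tests to force a weighted product. For general pairwise
tests, deciding this is coNP-hard.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An automated market maker (AMM) holds reserves of several tokens and quotes each swap
as a function of those reserves. Many pools keep a weighted product
$\prod_i x_i^{w_i}$ of the reserves constant. Assmann and Degenbaev~\cite{AD} derive this
form from three axioms on swaps: validity invariance, Pareto efficiency and unit
invariance. The first two keep reserves positive and exclude free gains. The third
selects the formula. In a pool with $n$ assets it is imposed on all $\binom n2$
pairs, with a two-parameter group of rescalings for each pair. How far can it be cut down?

To make the question precise, we split unit invariance into its individual instances.
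A \emph{test} consists of a set of tokens, called its scope, and one fixed rescaling of
those tokens. A pool passes the test if the swaps inside the scope commute with the
rescaling, at every valid state and for every trade size. Nothing is asked of the other swaps.
A family of tests is \emph{forcing} if every fee-free pool that satisfies the first two
axioms and passes the tests trades on a weighted product. In these terms, the
multi-asset theorem of~\cite{AD} says that the family of all tests with two-token
scopes is forcing.

\paragraph{Pairwise tests.}
Arrange $n\ge3$ tokens in a cycle. Require that swaps between token $i$ and its successor
commute with doubling, and with tripling, the recorded amounts of token $i$ alone. We show
that these $2n$ tests are forcing, although no pair is assumed to be unit invariant and
the other pairs are not tested at all. We also show that any $2n-1$ pairwise tests,
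whatever their pairs and their real scaling factors, are passed by a pool with a strictly
concave analytic invariant that does not trade on a weighted product.

\paragraph{Larger scopes.}
If scopes may contain up to $k$ tokens, where $2\le k<n$, the smallest forcing family has
\[
n+\Big\lceil\frac{n}{k-1}\Big\rceil
\]
members. If the pool is already known to be invariant under proportional changes of
liquidity, the same formula holds with $n-1$ in place of $n$.

\paragraph{Recognizing forcing families.}
Whether a family is forcing is not determined by the group that its rescalings generate.
It matters which swaps each rescaling is tested against. For tests that rescale a single
token we give a complete criterion in terms of cuts, which can be checked in polynomial
time for finite families with rational factors. Once a pairwise test may rescale both of
its tokens, the problem is coNP-hard, already for factors in $\{1,2,3,4,9\}$.

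\paragraph{Proof method.}
Write $i\to j$ if swaps between $i$ and $j$ commute with all rescalings of token $i$.
The main step of the upper bound is that this relation is transitive. The subgroup argument
of~\cite{AD} is not available here, because it needs both units of a pair. We instead reduce
to a functional equation and solve it without assuming differentiability or convexity.
For the lower bound, we add a small sine wave to the logarithm of a weighted product.
An exchange argument on the linear dependencies among the tests finds a frequency that
none of them detects.

\paragraph{Related work.}
The closest result is the multi-asset theorem of~\cite{AD}. We use its model and its
passage to log reserves. Later work adds formulas for liquidity operations to that
foundation~\cite{Astarita}; we know of no published weakening of its pairwise hypothesis.
Schlegel, Kwa\'snicki and Mamageishvili~\cite{SKM} characterize the larger class of
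constant-elasticity market makers by independence and scale invariance, and Bichuch and
Feinstein~\cite{BF} study a range of AMM axioms. Frongillo, Papireddygari and
Waggoner~\cite{FPW} and Lee~\cite{Lee} obtain increasing invariants from axioms on trades.
Our Lemma~\ref{lem:potential} is a statement of the same kind for the present model, proved
by the diagonal construction familiar from utility theory.

In consumer theory, invariance of a preference under \emph{all} changes of units is a known
route to Cobb--Douglas utility~\cite{Trockel}; see also~\cite{NT,Voorneveld}. There each
symmetry applies to the whole preference, which corresponds to scopes of size $k=n$.
In that case the minimum number of tests is $n+1$, essentially by Kronecker's theorem, and we
claim no novelty for it. Our subject is $k<n$, where different swaps have different
symmetries. The transitivity law is similar in spirit to Gorman's theorem on overlapping
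separable sets~\cite{Gorman}, but it assumes no separability. Its functional equation is a
special case of one studied by Lundberg~\cite{Lundberg}; we give a direct argument for
the case we need. The hardness proof starts from Chv\'atal's theorem on matching
cuts~\cite{Chvatal}.

\paragraph{Contributions.}
For fee-free pools satisfying validity invariance and Pareto efficiency, we:
\begin{enumerate}[nosep]
  \item Prove that invariance under the unit of one token is transitive.
  \item Determine the exact size of the smallest forcing family, for every scope size.
  \item Characterize the forcing families of one-token tests.
  \item Prove that recognizing forcing families of pairwise tests is coNP-hard.
  \item Determine the exact size when scale invariance is assumed as well.
\end{enumerate}

\paragraph{Overview.}
Section~\ref{sec:model} sets up the model and states the results.
Section~\ref{sec:sketch} explains the two bounds informally.
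Section~\ref{sec:fees} treats fees and liquidity.
All theorems are proved in Appendix~\ref{app:proofs}. Unlike those of~\cite{AD}, the proofs
have not been machine-checked.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}\label{sec:model}

\subsection{Definitions}

The tokens are $[n]=\{1,\dots,n\}$ with $n\ge2$. We write $e_i$ for the standard basis
vectors, $\one$ for their sum, and $\R^A$ for the vectors in $\R^n$ that vanish outside
$A\subseteq[n]$. Inequalities between vectors are coordinatewise, and $u\gg v$ means that
$u_i>v_i$ for all $i$. The first definition follows~\cite{AD}.

\begin{definition}[States, swaps and orbits]
A \emph{state} is a reserve vector $s=(x_1,\dots,x_n)\in\R^n$. It is \emph{valid} if it lies
in $\mathcal S=(0,\infty)^n$. An \emph{AMM} assigns to all $i\ne j$, all states $s$ and
all $dx\ge0$ a state $X_{ij}(s,dx)$ in which $x_i$ has grown by $dx$, $x_j$ has some new
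value, and the other reserves are unchanged. The relation $\sim$ is the equivalence relation
generated by $s\sim X_{ij}(s,dx)$. The \emph{trading orbit} of $s\in\mathcal S$ is
$\{t\in\mathcal S:t\sim s\}$.
\end{definition}

An AMM is a \emph{weighted-product AMM} if its trading orbits are the level sets of
$\prod_i x_i^{w_i}$ for some positive weights $w_i$, which may be normalized to sum to $1$.

\begin{definition}[Test]
A \emph{test} is a pair $(A,\gamma)$ with $A\subseteq[n]$, $|A|\ge2$ and $\gamma\in\R^A$.
We call $A$ its \emph{scope}, $\gamma$ its \emph{vector}, and the numbers $\exp(\gamma_i)$ its
\emph{factors}. Let $T_\gamma$ multiply each reserve $x_i$ by $\exp(\gamma_i)$.
An AMM \emph{passes} the test if
\[
X_{ij}\bigl(T_\gamma s,\ \exp(\gamma_i)\,dx\bigr)=T_\gamma X_{ij}(s,dx)
\qquad\text{for all distinct } i,j\in A,\ s\in\mathcal S,\ dx\ge0.
\]
The test is \emph{pairwise} if $|A|=2$. It is a \emph{one-token test} if $\gamma=ae_i$ for
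some $a\in\R$ and $i\in A$.
\end{definition}

\subsection{Assumptions}

We keep the first two axioms of~\cite{AD}.

\begin{assumption}[Validity invariance]\label{ass:valid}
For all $i\neq j$, $s\in\R^n$ and $dx\ge0$, the state $X_{ij}(s,dx)$ is valid if and only if $s$ is.
\end{assumption}

\begin{assumption}[Pareto efficiency]\label{ass:pareto}
If $s,t\in\mathcal S$, $s\sim t$ and $t\ge s$, then $t=s$.
\end{assumption}

\begin{remark}
In~\cite{AD}, Pareto efficiency is imposed on the intersections of orbits with
two-coordinate slices. Under Assumption~\ref{ass:valid} this is equivalent. Indeed, assume the
slice version and let $s\sim t$ with $t\ge s$. Use $X_{1n},\dots,X_{n-1,n}$ to raise the first
$n-1$ reserves of $s$ to those of $t$. Each positive input strictly lowers the last reserve,
and a zero input changes nothing. The resulting state is at most $t$ and shares a slice with
$t$, so it equals $t$. Hence all inputs were zero and $s=t$.
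\end{remark}

\begin{definition}[Forcing family]
An AMM is \emph{admissible} if it satisfies Assumptions~\ref{ass:valid} and~\ref{ass:pareto}.
A family of tests is \emph{forcing} if every admissible AMM that passes all of them is a
weighted-product AMM.
\end{definition}

Admissible weighted-product AMMs pass every test, so each forcing family characterizes them
among admissible AMMs.

\begin{theorem}[Exact number of tests]\label{thm:main}
Let $2\le k<n$. Among families of tests whose scopes have at most $k$ tokens, the smallest
forcing family has exactly
\[
n+\Big\lceil\frac n{k-1}\Big\rceil
\]
members. Every smaller family of such tests is passed by an admissible AMM that is not a
weighted-product AMM, and whose orbits are the level sets of a real-analytic, strictly
increasing, strictly concave function on $\mathcal S$.
\end{theorem}
\ProvedIn{app:main}

\begin{corollary}[Pairwise tests]
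For $n\ge3$, the smallest forcing family of pairwise tests has exactly $2n$ members.
\end{corollary}

The upper bound comes from the following structural fact. For $i\ne j$, write $i\to j$ if the
AMM passes $(\{i,j\},ae_i)$ for every $a\in\R$.

\begin{theorem}[One-sided invariance is transitive]\label{thm:trans}
In an admissible AMM, if $i,j,l$ are distinct, $i\to j$ and $j\to l$, then $i\to l$.
\end{theorem}
\ProvedIn{app:trans}

\medskip
Transitivity also yields a full description of the forcing families of one-token tests.

\begin{theorem}[Cut condition]\label{thm:cut}
Let $\T$ be a family of one-token tests. For $i\in S\subseteq[n]$, let $G_i(S)$ be the subgroup of $\R$
generated by the numbers $a$ such that $(A,ae_i)\in\T$ for some $A\not\subseteq S$.
Then $\T$ is forcing if and only if every nonempty proper subset $S$ of $[n]$ contains a token
$i$ for which $G_i(S)$ is dense. For finite families with rational factors, this can be decided
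in polynomial time.
\end{theorem}
\ProvedIn{app:recognize}

\medskip
Unless $\mathrm{P}=\mathrm{NP}$, there is no efficient criterion when a test may rescale two tokens.

\begin{theorem}[Hardness]\label{thm:hard}
Given $n$ and a finite family of pairwise tests with factors in $\{1,2,3,4,9\}$, it is coNP-hard
to decide whether the family is forcing.
\end{theorem}
\ProvedIn{app:recognize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of the Bound}\label{sec:sketch}

This section sketches the case $k=2$. We use log reserves $u_i=\log x_i$, in which
$T_\gamma$ is translation by $\gamma$.

\subsection{A cycle of $2n$ tests}

\textbf{Step (a): From two factors to all factors.}
The orbits of an admissible AMM are the level sets of a continuous function. Hence the
translations that commute with the swaps of a given pair form a closed group. Since
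$\log2/\log3$ is irrational, the $2n$ tests of the introduction give
$1\to2\to\cdots\to n\to1$.

\medskip\noindent
\textbf{Step (b): Transitivity.}
Suppose $1\to2\to3$, and write $(x,y,z)$ for the three log reserves. Because $2\to3$, moving
$z$ to $0$ shifts $y$ by an amount $h(x,z)$ that does not depend on $y$. We need it not to
depend on $x$ either. Comparing the $(1,2)$-swaps at heights $z$ and $0$ gives a functional
equation for $h$. After smoothing, any dependence on $x$ leads to an exponential or an affine
solution. An exponential is bounded on one side, which is incompatible with swaps of
unrestricted size. A nonconstant affine $h$ changes sign, which violates Pareto efficiency.

\medskip\noindent
\textbf{Step (c): Closing the cycle.}
Transitivity now gives $i\to j$ for all $i\neq j$. This is full pairwise unit invariance, and
the orbits are parallel hyperplanes in log space.

\begin{figure}[H]
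\centering
\begin{tikzpicture}[>=stealth,tok/.style={circle,draw,inner sep=3pt}]
  \node[tok] (a1) at (0,0) {$1$};
  \node[tok] (a2) at (2.2,0) {$2$};
  \node[tok] (a3) at (1.1,1.6) {$3$};
  \draw[->,thick,blue] (a1) -- (a2);
  \draw[->,thick,blue] (a2) -- (a3);
  \draw[->,thick,blue] (a3) -- (a1);
  \node at (1.1,-0.9) {(a) Forcing.};
  \node[tok] (b1) at (6,0) {$1$};
  \node[tok] (b2) at (8.2,0) {$2$};
  \node[tok] (b3) at (7.1,1.6) {$3$};
  \draw[->,thick,red!70!black] (b1) to[bend left=14] (b2);
  \draw[->,thick,red!70!black] (b2) to[bend left=14] (b1);
  \draw[->,thick,red!70!black] (b3) -- (b1);
  \draw[->,thick,red!70!black] (b3) -- (b2);
  \node at (7.1,-0.9) {(b) Not forcing.};
\end{tikzpicture}
\caption{Two systems of one-sided invariances. In both, every pair is tested and the rescalings
generate all changes of units. For small $\delta>0$, the pool with invariant
$\log(x_1x_2x_3)+\delta\sin\log(x_1x_2)$ satisfies system (b).}
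\end{figure}

\subsection{Pools that pass $2n-1$ tests}

Consider the invariant
\begin{equation}\label{eq:wave}
F(u)=w\cdot u+\delta\sin(2\pi\,\xi\cdot u)
\end{equation}
with $w\gg0$ and small $\delta>0$. It passes a test $(A,\gamma)$ in two situations. If
$\xi\cdot\gamma$ is an integer, the rescaling shifts the wave by whole periods. If $\xi$ is
proportional to $w$ on $A$, swaps inside $A$ run along the wave fronts.

Up to $n$ linearly independent tests can be handled in the first way, by choosing $\xi\gg0$ in
a lattice. The remaining tests can be handled in the second way, by choosing $w$, unless their
scopes connect all the tokens. So a forcing family has at least $n+(n-1)$ members. If it had
exactly that many, the complement of \emph{every} basis would be a spanning tree. For
$n\ge3$, Lemma~\ref{lem:tight} uses this constraint to construct a wave that passes all the tests.

\subsection{Role of the axioms}

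Transitivity depends on having the axioms on the whole positive orthant. On the region
$x_2>1$, consider the strictly increasing invariant
\[
x_1\log x_2+\log x_3 .
\]
Its $(1,2)$-swaps preserve $x_1\log x_2$ and commute with rescaling token $1$. Its
$(2,3)$-swaps preserve $x_2^{x_1}x_3$ and commute with rescaling token $2$, as long as the states
stay in the region. Yet its $(1,3)$-swaps do not commute with rescaling token $1$. So
Theorem~\ref{thm:trans} cannot be proved by a local argument, even for analytic invariants.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extension to Fees and Liquidity Operations}\label{sec:fees}

\textbf{Fees.}\quad
With a retained input fee of rate $\phi\in[0,1)$, as in~\cite{AD}, the executed swap is
$X_{ij}(s,(1-\phi)dx)+\phi\,dx\,e_i$. Since $T_\gamma$ is linear, this map passes a test exactly
when the fee-free map $X_{ij}$ does. Thus the same families, applied to the executed swaps,
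certify that an admissible underlying rule is a weighted-product AMM.

\medskip\noindent
\textbf{Liquidity operations.}\quad
Pools with fungible liquidity shares are usually required to be \emph{scale invariant}~\cite{SKM}:
for valid $s,t$ and $\lambda>0$, $s\sim t$ implies $\lambda s\sim\lambda t$. This is a continuum of
symmetries of all swaps at once. For $n\ge3$ it saves exactly two pairwise tests.

\begin{theorem}[Scale-invariant pools]\label{thm:scale}
Let $2\le k\le n$. The least number of tests with scopes of at most $k$ tokens that force every
scale-invariant admissible AMM passing them to be a weighted-product AMM is
\[
n-1+\Big\lceil\frac{n-1}{k-1}\Big\rceil .
\]
For pairwise tests this is $2n-2$.
\end{theorem}
\ProvedIn{app:scale}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For admissible AMMs on $n\ge3$ assets, pairwise unit invariance can be reduced to $2n$ of its
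instances and no further. The reduction works because invariance under one token's unit
propagates along directed paths.

All our counterexamples have the form~\eqref{eq:wave}. For one-token tests, the proof of
Theorem~\ref{thm:cut} shows that every non-forcing family has a counterexample of this form.
We do not know whether the same holds for arbitrary families, or whether the problem in
Theorem~\ref{thm:hard} belongs to coNP.

\clearpage
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Full Mathematical Proofs}\label{app:proofs}

By validity invariance, a chain of swaps through a valid state contains only valid states.
We identify $\mathcal S$ with $\R^n$ by $u_i=\log x_i$ and keep the symbol $\sim$. A \emph{slice}
is obtained by freezing all coordinates outside a given set. In
Sections~\ref{app:basic} and~\ref{app:trans} we fix an admissible AMM.

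\subsection{Basic properties of orbits}\label{app:basic}

For $t\ge0$, the swap $X_{ij}$ that raises $u_i$ by $t$ leads from $u$ to a point
$u+te_i-\sigma_{ij}(u,t)e_j$.

\begin{lemma}[Swaps are continuous]\label{lem:curve}
The function $\sigma_{ij}(u,\cdot)$ is continuous, strictly increasing and zero at $0$. The set
$\{z\in\R^{\{i,j\}}:u\sim u+z\}$ consists exactly of the vectors $te_i-\sigma_{ij}(u,t)e_j$ and
$te_j-\sigma_{ji}(u,t)e_i$ with $t\ge0$. Every orbit is path connected.
\end{lemma}
\begin{proof}
By Pareto efficiency, the set is the graph of a strictly decreasing bijection between its two
coordinate projections, and it contains $0$. Swaps of any size are available in both directions
at each of its points, so both projections are closed upward and are therefore intervals.
A monotone bijection between intervals is continuous. Each point of the graph has $z_i\ge0$ or
$z_j\ge0$ and is determined by that coordinate, so it is the result of the corresponding swap.
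Finally, two points of an orbit are joined by finitely many swap paths.
\end{proof}

\begin{lemma}[A continuous invariant]\label{lem:potential}
The orbits are the level sets of a continuous function $F:\R^n\to\R$ that is strictly increasing
in every coordinate.
\end{lemma}
\begin{proof}
For an orbit $O$, put
\[
O^+=\{p:p\gg q\text{ for some }q\in O\},\qquad O^-=\{p:q\gg p\text{ for some }q\in O\}.
\]
These sets are open, and $O^-,O,O^+$ are disjoint by Pareto efficiency.

Let $q\in O$ and $p\ne q$. If $p\ge q$, choose $i$ with $p_i>q_i$. Small swaps $X_{ij}$, one for each
$j\ne i$, take $q$ to a point strictly below $p$ in all coordinates, so $p\in O^+$. If $p\le q$,
choose $j$ with $p_j<q_j$. Small swaps $X_{ij}$, one for each $i\neq j$, show that $p\in O^-$.

Now let $p$ be arbitrary, and choose $q\in O$ agreeing with $p$ in as many coordinates as possible.
If $q_i<p_i$ and $q_j>p_j$, run $X_{ij}$ from $q$ until one of these two coordinates first reaches
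its value at $p$. This adds an agreement, a contradiction. So $p$ and $q$ are comparable, and
$\R^n=O^-\cup O\cup O^+$.

The line $\R\one$ meets both $O^-$ and $O^+$, so it meets $O$, and it does so once by Pareto
efficiency. Let $O_t$ be the orbit of $t\one$ and put $F=t$ on $O_t$. For $t'>t$, the connected
set $O_{t'}$ misses $O_t$ and contains $t'\one\in O_t^+$, so it lies in $O_t^+$. Likewise
$O_{t'}\subseteq O_t^-$ for $t'<t$. Hence $\{F>t\}=O_t^+$ and $\{F<t\}=O_t^-$, and $F$ is continuous.
It is strictly increasing by the second paragraph.
\end{proof}

For $i\ne j$, define
\[
\Gamma_{ij}=\Gamma_{ji}=\bigl\{\gamma\in\R^n:\ u\sim u+z\iff u+\gamma\sim u+\gamma+z
\ \text{ for all }u\in\R^n,\ z\in\R^{\{i,j\}}\bigr\}.
\]
Here $\gamma$ may also move coordinates other than $i$ and $j$.

\begin{lemma}[Symmetry groups]\label{lem:closed}
Each $\Gamma_{ij}$ is a closed subgroup of $\R^n$. The AMM passes $(A,\gamma)$ if and only if
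$\gamma\in\Gamma_{ij}$ for all distinct $i,j\in A$. In particular, $i\to j$ means $\R e_i\subseteq\Gamma_{ij}$.
\end{lemma}
\begin{proof}
The group property is immediate. By Lemma~\ref{lem:potential}, $\sim$ is a closed relation.
Let $\gamma^m\in\Gamma_{ij}$ converge to $\gamma$. Translating an equivalent pair $u,u+z$ by
$\pm\gamma^m$ and passing to the limit shows that translation by $\pm\gamma$ keeps it equivalent.
So $\gamma\in\Gamma_{ij}$.

The input $dx$ at $s$ and the input $\exp(\gamma_i)dx$ at $T_\gamma s$ raise $u_i$ by the same amount.
The test therefore says that $\sigma_{ij}(u+\gamma,t)=\sigma_{ij}(u,t)$ for all distinct $i,j\in A$
and all $u,t$. By Lemma~\ref{lem:curve}, this is the stated condition.
\end{proof}

\subsection{Consequences of one-sided invariance}\label{app:trans}

\begin{lemma}[Normal form]\label{lem:normal}
Suppose $i\to j$, and fix a slice with free coordinates $(x,y)=(u_i,u_j)$. There is a continuous,
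strictly increasing $g:\R\to\R$ with $g(0)=0$ and $\inf g=-\infty$ such that
\[
(x,y)\sim(x+g(y),0)\qquad\text{for all }x,y.
\]
Two points of the slice are equivalent exactly when they have the same value of $x+g(y)$.
\end{lemma}
\begin{proof}
The swap $X_{ji}$ that raises the second coordinate from $\min(y,0)$ to $\max(y,0)$ lowers the first
by an amount that does not depend on the first coordinate, because $i\to j$. This defines $g$.
Pareto efficiency on the line $y=0$ gives the last assertion. The identity
$F(g(y),0)=F(0,y)$ shows that $g$ is continuous and strictly increasing. For each $t\ge0$, a swap
$X_{ij}$ leads from $(0,0)$ to some $(t,y)$, and then $g(y)=-t$.
\end{proof}

The next lemma contains Theorem~\ref{thm:trans}.

\begin{lemma}[Transitivity]\label{lem:trans}
If $i,j,l$ are distinct, $i\to j$ and $j\to l$, then $\R e_i\subseteq\Gamma_{il}\cap\Gamma_{jl}$.
\end{lemma}
\begin{proof}
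Fix a slice with free coordinates $(x,y,z)=(u_i,u_j,u_l)$. Lemma~\ref{lem:normal}, applied to
$j\to l$ for each $x$, gives a function $h$ with
\[
(x,y,z)\sim(x,\,y+h(x,z),\,0),
\]
where $h(x,z)$ has the sign of $z$. Let $g_0$ be the function of Lemma~\ref{lem:normal} for $i\to j$
at height $z=0$. Then
\begin{equation}\label{eq:reduce}
(x,y,z)\sim\bigl(x+g_0(y+h(x,z)),\,0,\,0\bigr).
\end{equation}
It suffices to show that $h$ does not depend on $x$. For then~\eqref{eq:reduce} shows that
translation in $x$ preserves $\sim$ on the three-dimensional slice, and the slice was arbitrary.

Fix $z\neq0$ and write $h(x)=h(x,z)$. Let $g_1$ be the function of Lemma~\ref{lem:normal} for $i\to j$ at
height $z$. The orbit of $(x,y,z)$ depends only on $x+g_1(y)$, so by~\eqref{eq:reduce} there is
$P:\R\to\R$ with
\begin{equation}\label{eq:P}
x+g_0(y+h(x))=P(x+g_1(y))\qquad\text{for all }x,y.
\end{equation}
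Let $M_0=\sup g_0$ and $M_1=\sup g_1$, which may be infinite. For each fixed $x$,
equation~\eqref{eq:P} shows that $P$ is continuous and strictly increasing on $(-\infty,x+M_1)$.
Hence it is so on $\R$.

We claim that $\Delta(s)=P(s)-s$ is constant. Given the claim, \eqref{eq:P} reads
$g_0(y+h(x))=g_1(y)+\Delta$, and $h$ is constant because $g_0$ is injective.

If $M_1<\infty$, letting $y\to\infty$ in~\eqref{eq:P} gives $x+M_0=P(x+M_1)$ for all $x$, which proves
the claim. Suppose $M_1=\infty$. The same limit gives $x+M_0=\sup P$ for all $x$, so $M_0=\infty$.
Thus $f_0=g_0^{-1}$ and $f_1=g_1^{-1}$ are increasing homeomorphisms of $\R$. Substituting
$s=x+g_1(y)$ in~\eqref{eq:P} gives
\begin{equation}\label{eq:FE}
f_0(P(s)-x)=f_1(s-x)+h(x)\qquad\text{for all }s,x.
\end{equation}
In particular $h$ is continuous.

Let $\rho$ be a smooth, compactly supported probability density, and put
\[
\tilde f_a(t)=\int f_a(t-r)\rho(r)\,dr\quad(a=0,1),\qquad
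\tilde h(x)=\int h(x+r)\rho(r)\,dr .
\]
Replacing $x$ by $x+r$ in~\eqref{eq:FE} and integrating shows that $\tilde f_0,\tilde f_1,\tilde h$
satisfy~\eqref{eq:FE} with the same $P$. Each $\tilde f_a$ is smooth and maps $\R$ onto $\R$. Its
derivative is the Stieltjes integral $\int\rho(t-r)\,df_a(r)$, which is positive because $f_a$ is
strictly increasing. The function $\tilde h$ has the sign of $z$ everywhere. Also
$P(s)=\tilde f_0^{-1}(\tilde f_1(s)+\tilde h(0))$, so $P$ is smooth.

Differentiate the smoothed equation in $s$ and put $t=s-x$:
\begin{equation}\label{eq:diff}
P'(s)\,\tilde f_0'(t+\Delta(s))=\tilde f_1'(t)\qquad\text{for all }s,t.
\end{equation}
Taking logarithms and differentiating in $t$ gives
\[
(\log\tilde f_0')'(t+\Delta(s))=(\log\tilde f_1')'(t).
\]
Suppose that $\Delta$ is not constant. Its range then contains an open interval $J$, so
$(\log\tilde f_0')'$ is constant on every translate of $J$, and hence on $\R$. Therefore
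$\tilde f_0'(t)=\alpha\exp(\lambda t)$ with $\alpha>0$. Since $\tilde f_0$ is unbounded in both
directions, $\lambda=0$. By~\eqref{eq:diff}, $P'$ is then a constant $p$ and $\tilde f_1'=p\alpha$.
So $\tilde h(x)=\tilde f_0(P(0)-x)-\tilde f_1(-x)$ is affine with slope $(p-1)\alpha$. It never
changes sign, so $p=1$. But then $\Delta$ is constant, a contradiction.
\end{proof}

Declare $i\to i$ for all $i$, so that $\to$ is a preorder. Write $i\leftrightarrow j$ if $i\to j$ and
$j\to i$, and call the equivalence classes of $\leftrightarrow$ simply \emph{classes}.

\begin{lemma}[Tokens in one class]\label{lem:two}
If $i\neq j$ and $i\leftrightarrow j$, there is $c>0$ such that
\[
u+te_i\sim u+cte_j\qquad\text{for all }u\in\R^n,\ t\in\R.
\]
Consequently, $\R(e_i-ce_j)$ lies in the group $\Gamma$ of every pair, and $\Gamma_{il}=\Gamma_{jl}$ for
all $l\notin\{i,j\}$.
\end{lemma}
\begin{proof}
Write points as $(x,y,p)$, where $(x,y)=(u_i,u_j)$ and $p$ lists the other coordinates. Fix $p$ and
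take $g$ from Lemma~\ref{lem:normal}. Since $j\to i$, we may translate $(x,y)\sim(x+g(y),0)$ by $t$ in
the second coordinate, which gives $g(y+t)=g(y)+g(t)$. So $g(y)=y/c(p)$ for some $c(p)>0$.

Let $p\le p'$. Swaps that pay out token $j$ lead from $(0,0,p)$ to some $(0,b,p')$. Hence
$(t,-c(p)t,p)\sim(t,b-c(p')t,p')$ for all $t\in\R$. Pareto efficiency gives
$b-c(p')t\le-c(p)t$ for all $t$, so $c(p)=c(p')$. Any two vectors have a common upper bound, so $c$ is
constant. This proves the displayed relation.

Translation by a multiple of $e_i-ce_j$ keeps each point in its orbit, so it lies in every $\Gamma$.
Moreover $u\sim u+ae_l+te_i$ holds if and only if $u\sim u+ae_l+cte_j$, for all $u,a,t$. This gives
$\Gamma_{il}=\Gamma_{jl}$.
\end{proof}

The next statement is the sufficiency part of the multi-asset theorem of~\cite{AD}. We include its
short derivation from Lemma~\ref{lem:two}.

\begin{lemma}[A single class]\label{lem:single}
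If all tokens lie in one class, the AMM is a weighted-product AMM.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:two}, each orbit is invariant under lines $\R(e_i-c_ie_n)$ with $c_i>0$, for $i<n$.
These span $w^\perp$ for $w=(c_1,\dots,c_{n-1},1)$. So each orbit is a union of level sets of $w\cdot u$.
It meets $\R\one$ only once, so it is a single level set.
\end{proof}

\subsection{Construction of counterexamples}

\begin{definition}[Obstruction]
An \emph{obstruction} for a family $\T$ is a pair $w,\xi\in\R^n$ such that $w\gg0$, $\xi\notin\R w$,
and every $(A,\gamma)\in\T$ satisfies at least one of the following:
\begin{enumerate}[label=(\roman*),nosep]
\item $\xi\cdot\gamma\in\Z$;
\item $\xi_i/w_i$ is the same for all $i\in A$.
\end{enumerate}
\end{definition}

\begin{lemma}[Obstructions give pools]\label{lem:pool}
If $\T$ has an obstruction $(w,\xi)$, then $\T$ is passed by an admissible AMM that is not a
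weighted-product AMM, and whose orbits are the level sets of a real-analytic, strictly increasing,
strictly concave function of the reserves. If $\xi\cdot\one=0$, this AMM is scale invariant.
\end{lemma}
\begin{proof}
Define $F$ by~\eqref{eq:wave}. As $\delta\to0$, we have $\nabla F\to w$ and $\nabla^2F\to0$ uniformly.
Fix $\delta>0$ so small that, everywhere, $\nabla F\ge w/2$ and
$H=\nabla^2F-\operatorname{diag}(\nabla F)$ is negative definite. The Hessian of $x\mapsto F(\log x)$
is $\operatorname{diag}(x)^{-1}H\operatorname{diag}(x)^{-1}$, so this function is strictly concave.

At a valid state, let $X_{ij}$ choose the new positive value of $x_j$ that preserves $F$. It exists
and is unique because $\partial_jF\ge w_j/2$. At an invalid state, let $X_{ij}$ set $x_j$ to $0$.
Validity invariance holds. Orbits lie in level sets of $F$, so Pareto efficiency holds too.
From two points with the same value of $F$, raise the first $n-1$ coordinates to common values by
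swaps that pay out token $n$. The last coordinates then agree. So the orbits are exactly the level sets.

If a test satisfies (i), then $F(u+\gamma)=F(u)+w\cdot\gamma$, and the test is passed by
Lemma~\ref{lem:closed}. The same identity gives scale invariance when $\xi\cdot\one=0$.
If a test satisfies (ii), then on each slice with free coordinates $A$, $F$ is a strictly increasing
function of $\sum_{i\in A}w_iu_i$. Translation by any vector of $\R^A$ preserves $\sim$ on such a
slice, so again the test is passed.

Finally, $\nabla F$ takes the linearly independent values $w\pm2\pi\delta\xi$. So the level sets of
$F$ are not parallel hyperplanes.
\end{proof}

We write a test as $\tau=(A_\tau,\gamma_\tau)$. Families may contain repetitions, and words such as
\emph{independent} and \emph{span} refer to the vectors $\gamma_\tau$. The \emph{components} of a set
$E$ of tests are those of the graph on $[n]$ that joins two tokens when they share a scope in $E$.
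We call $E$ \emph{connected} if it has one component.

\begin{lemma}[Choosing the frequency]\label{lem:lattice}
Let $\T$ be partitioned into sets $E,N,I$, and let $Z$ be the orthogonal complement of the span of $N$.
Suppose that
\begin{enumerate}[label=(\alph*),nosep]
\item $E$ is not connected;
\item $I$ is linearly independent modulo the span of $N$;
\item some nonzero vector of $Z$ is, on each scope in $E$, either strictly positive or strictly negative.
\end{enumerate}
Then $\T$ has an obstruction with $\xi\in Z$.
\end{lemma}
\begin{proof}
By (b), the functionals $\xi\mapsto\xi\cdot\gamma_\tau$, $\tau\in I$, extend to a basis of the dual
space of $Z$. The points at which this basis takes integer values form a lattice of full rank in $Z$.
The vectors described in (c) form a nonempty open cone in $Z$. The cone contains arbitrarily large
balls, so it contains a lattice point $\xi$. Condition (i) then holds on $N\cup I$.

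On each component of $E$ with more than one token, $\xi$ has constant nonzero sign. Give the components
$K$ distinct constants $c_K>0$. For $i\in K$, put $w_i=c_K|\xi_i|$ if $\xi_i\ne0$, and $w_i=1$ otherwise.
The ratio $\xi_i/w_i$ is constant on each component, so (ii) holds on $E$. Its absolute value on $K$ is
$1/c_K$ or $0$. Since $\xi\ne0$ and there are at least two components, the ratio is not constant on
$[n]$. So $\xi\notin\R w$.
\end{proof}

\subsection{Structure of families without obstructions}

A \emph{cobasis} of $\T$ is the complement in $\T$ of a set of $n$ tests that forms a basis of $\R^n$.
Thus a set of tests lies in a cobasis exactly when the other tests span $\R^n$.
A \emph{circuit} is a minimal dependent set of tests.

\begin{lemma}[Cobases are connected]\label{lem:weak}
Let $n,k\ge2$, and let $\T$ be a family of $m$ tests with scopes of size at most $k$ and no obstruction.
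Then $\T$ spans $\R^n$, every cobasis is connected, and
\[
(m-n)(k-1)\ge n-1 .
\]
\end{lemma}
\begin{proof}
If $\T$ does not span, apply Lemma~\ref{lem:lattice} with $N=\T$. If a cobasis $D$ is not connected,
apply it with $E=D$, $N=\emptyset$, and the vector $\one$ in (c). For the inequality, note that a cobasis has
$m-n$ tests and that adding a test lowers the number of components by at most $k-1$.
\end{proof}

\begin{lemma}[Equality is impossible]\label{lem:tight}
If moreover $k<n$, then $(m-n)(k-1)\ge n$.
\end{lemma}
\begin{proof}
Put $d=m-n$ and suppose that $d(k-1)=n-1$. When the tests of a cobasis are added in any order, each
must lower the number of components by exactly $k-1$. Hence:
\begin{quote}
$(\ast)$\quad If $D$ is a cobasis, $\tau\in D$ and $D'\subseteq D\setminus\{\tau\}$, then $A_\tau$ consists
of $k$ tokens lying in $k$ different components of $D'$.
\end{quote}
We also note that, for every token $v$, the tests whose scope contains $v$ are dependent. Otherwise
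they would extend to a basis, and $v$ would be isolated in the corresponding cobasis.

\medskip\noindent
\emph{Step 1: There is a circuit whose tests all have the same scope.}

First let $k=2$, and suppose that the tests with any given scope are independent. For each token $v$,
choose a nonzero linear relation $r^v\in\R^{\T}$, so that $\sum_\tau r^v_\tau\gamma_\tau=0$, supported on
tests whose scope contains $v$. For $j\ne v$, put
\[
z^v_j=\sum_{\tau:\,A_\tau=\{v,j\}}r^v_\tau\gamma_\tau\in\R^{\{v,j\}} .
\]
The $j$th coordinate of the identity $\sum_{l\neq v} z^v_l=0$ shows that $z^v_j\in\R e_v$. By our
supposition, for each $v$ some $z^v_j$ is nonzero. The space of all relations has dimension $d=n-1$, so
$\sum_v c_vr^v=0$ for some coefficients that are not all zero. Choose $v$ with $c_v\ne0$ and $j$ with
$z^v_j\ne0$. Only $r^v$ and $r^j$ involve tests with scope $\{v,j\}$, so $c_vz^v_j+c_jz^j_v=0$.
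This is impossible, since the first term is a nonzero multiple of $e_v$ and the second is a multiple of $e_j$.

Now let $k\ge3$. Fix a cobasis $D$. For $\tau\in D$, let $C_\tau$ be the unique circuit in
$(\T\setminus D)\cup\{\tau\}$. If $\eta\in C_\tau$, then $(D\setminus\{\tau\})\cup\{\eta\}$ is a cobasis.
By $(\ast)$, $A_\eta$ has one token in each of the $k$ components of $D\setminus\{\tau\}$.
Let $\tau'\in D\setminus\{\tau\}$. Its scope lies in one of these components. The other $k-1$ components do
not use $\tau'$ and are joined by $\tau$, so they lie in a single component of $D\setminus\{\tau'\}$.
That component contains at least $k-1\ge2$ tokens of $A_\eta$, so $\eta\notin C_{\tau'}$.

The $d$ circuits $C_\tau$ are therefore disjoint. Their relations form a basis of the space of all
relations, so every dependent set contains one of them. Thus every token lies in all the scopes of some
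$C_\tau$. Since $n>d(k-1)$, the scopes of some $C_\tau$ have $k$ tokens in common, and so they are equal.

\medskip
Fix such a circuit $C$ and a test $\tau_0\in C$. Let $A$ be the common scope and $W\subseteq\R^A$ the span of $C$.
The test $\tau_0$ lies in a cobasis, so $|A|=k$ by $(\ast)$.

\medskip\noindent
\emph{Step 2: $W\neq\R^A$.}

Otherwise $|C|=k+1$. Merge the tokens of $A$ into one by a surjection $\pi:[n]\to[n']$, where
$n'=n-k+1\ge2$. Discard the tests whose scope lies in $A$. Replace each other test $\tau$ by the test with
scope $\pi(A_\tau)$ and vector $\sum_i(\gamma_\tau)_i\,e_{\pi(i)}$. An obstruction $(w,\xi)$ for the new
family would give the obstruction $(w\circ\pi,\xi\circ\pi)$ for $\T$. So by Lemma~\ref{lem:weak}, the new
family has at least
\[
n'+\frac{n'-1}{k-1}=n'+d-1=m-k
\]
members. But at least $k+1$ tests were discarded, a contradiction.

\medskip\noindent
\emph{Step 3: Construction of an obstruction.}

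Let $U_0=\{i\in A:e_i\notin W\}$, which is nonempty by Step 2. We grow a set $E\subseteq\T\setminus C$,
starting from $E=\emptyset$. At each stage put
\[
U=U_0\cup\bigcup_{\tau\in E}A_\tau,\qquad
N=C\cup\{\tau:A_\tau\cap U=\emptyset\},\qquad
I=\T\setminus(E\cup N).
\]
We maintain two properties: $E\cup\{\tau_0\}$ lies in a cobasis, and every token of $U$ lies in the same
component of $E$ as some token of $U_0$. Both hold at the start.

Suppose that $I$ is dependent modulo the span of $N$. Choose $\tau\in I$ in the span of
$(I\setminus\{\tau\})\cup N$, and add it to $E$. Since $\tau_0$ lies in the span of $C\setminus\{\tau_0\}$,
the test $\tau$ lies in the span of $(I\cup N)\setminus\{\tau,\tau_0\}$. So the tests outside the new
$E\cup\{\tau_0\}$ still span $\R^n$, which is the first property. The second persists because $A_\tau$ meets
the old $U$. After finitely many steps, condition (b) of Lemma~\ref{lem:lattice} holds.

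By $(\ast)$ applied to $\tau_0$, the tokens of $A$ lie in different components of $E$. This gives
condition (a). It also shows that $U\cap A=U_0$, and that each component of $E$ inside $U$ contains exactly
one token of $U_0$.

For (c), observe that no coordinate $i\in U_0$ vanishes identically on $\R^A\cap W^\perp$, while every coordinate in
$A\setminus U_0$ does. A real vector space is not a finite union of proper subspaces, so there is
$\zeta\in\R^A\cap W^\perp$ whose support is exactly $U_0$. Define $\xi^0$ to equal $\zeta_i$ on the component
of $i$, for each $i\in U_0$, and to vanish outside $U$. Then $\xi^0$ agrees with $\zeta$ on $A$, so it is
orthogonal to $C$. It is also orthogonal to all tests whose scope misses $U$. It is nonzero, and it is a nonzero
constant on each scope in $E$. So (c) holds, and Lemma~\ref{lem:lattice} gives an obstruction for $\T$.
This contradiction proves the lemma.
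\end{proof}

\subsection{Proof of the main theorem}\label{app:main}

We use Kronecker's theorem~\cite{HW}: if $1,\theta_1,\dots,\theta_r$ are linearly independent over
$\mathbb Q$, then $\Z^r+\Z\theta$ is dense in $\R^r$. For a nonempty set $B$ of tokens, choose distinct odd
primes $p_i$, $i\in B$. By unique factorization and Kronecker's theorem, the $|B|+1$ vectors
\begin{equation}\label{eq:gens}
(\log2)\,e_i\quad(i\in B),\qquad\sum_{i\in B}(\log p_i)\,e_i
\end{equation}
generate a dense subgroup of $\R^B$. Suppose that an admissible AMM passes the tests with these vectors and a
common scope $A\supseteq B$. By Lemma~\ref{lem:closed}, $i\to j$ for all $i\in B$ and $j\in A$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound.}
Let $d=\lceil n/(k-1)\rceil\ge2$. Partition $[n]$ into nonempty blocks $B_1,\dots,B_d$ of size at most $k-1$,
and pick $b_a\in B_a$. For each $a$, take the tests with the vectors~\eqref{eq:gens} for $B_a$ and scope
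$B_a\cup\{b_{a+1}\}$, with indices modulo $d$. These are $n+d$ tests. In an admissible AMM that passes them,
each block lies in one class, and $b_1\to b_2\to\cdots\to b_d\to b_1$. By transitivity there is only one
class, and Lemma~\ref{lem:single} applies. For $k=2$ we may take every $p_i=3$, which gives the cycle of
the introduction.

\textbf{Lower bound.}
A family of $m<n+\lceil n/(k-1)\rceil$ tests has $(m-n)(k-1)<n$. By Lemma~\ref{lem:tight} it has an
obstruction, and Lemma~\ref{lem:pool} supplies the required AMM.
\end{proof}

For $k=n$, the vectors~\eqref{eq:gens} with $B=A=[n]$ and Lemmas~\ref{lem:pool} and~\ref{lem:weak} give the
value $n+1$ mentioned in the introduction. In particular, two assets need exactly three tests.

\subsection{Proof of the cut condition and the hardness theorem}\label{app:recognize}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
\textbf{Necessity.}
Suppose that the condition fails for $S$. A subgroup of $\R$ that is not dense is cyclic, so for each $i\in S$
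there is $a_i>0$ with $G_i(S)\subseteq a_i\Z$. Put $\xi_i=w_i=1/a_i$ for $i\in S$, and $\xi_i=0$, $w_i=1$
for $i\notin S$. Tests with scope inside $S$ satisfy (ii), and all others satisfy (i). So $(w,\xi)$ is an
obstruction, and $\T$ is not forcing by Lemma~\ref{lem:pool}.

\textbf{Sufficiency.}
Let an admissible AMM pass $\T$. Since $\to$ is a preorder on a finite set, there is a class $K$ such that
$i\to j$ and $j\in K$ imply $i\in K$. Suppose that $S=[n]\setminus K$ is nonempty, and choose $i\in S$ with
$G_i(S)$ dense. By Lemma~\ref{lem:two}, the group $\Gamma_{ij}$ is the same for all $j\in K$. Every scope not
contained in $S$ meets $K$, so this group contains $ae_i$ for all $a\in G_i(S)$. It is closed, so it contains
$\R e_i$. Then $i\to j$ for $j\in K$, contrary to the choice of $K$. So $K=[n]$, and
Lemma~\ref{lem:single} applies.

\textbf{Algorithm.}
For each token $j$, start from $S=[n]\setminus\{j\}$ and repeatedly delete a token $i$ with $G_i(S)$ dense.
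If the process stops at a nonempty set, that set violates the condition. Conversely, let $S_0$ violate it and
let $j\notin S_0$. For $i\in S_0\subseteq S$ we have $G_i(S)\subseteq G_i(S_0)$, so no token of $S_0$ is ever deleted.
Finitely many reals generate a dense subgroup exactly when two of them are linearly independent over
$\mathbb Q$. For logarithms of positive rationals $r,r'\ne1$, dependence means that $r^a=(r')^b$ for some
coprime nonzero integers $a,b$. By unique factorization, $|a|$ and $|b|$ are then bounded by the bit length of
the input, so all candidates can be tried in polynomial time.
\end{proof}

A \emph{matching cut} of a graph is a partition of its vertices into two nonempty sides such that each vertex
has at most one neighbor on the other side. Deciding whether a graph has one is NP-complete~\cite{Chvatal}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let a graph with an ordered vertex set $V$, $|V|\ge2$, be given. We construct a family that is forcing if and
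only if the graph has no matching cut.

To \emph{impose} a vector $q$ on a pair means to include the two tests with that scope and with vectors
$(\log2)q$ and $(\log3)q$. By Lemma~\ref{lem:closed}, an admissible AMM that passes both has $\R q$ in the group
$\Gamma$ of the pair. Take one token for each vertex. For each triple $\theta=(v,a,b)$ in which $a<b$ are
neighbors of $v$, add a token $\theta$ and impose
\[
\begin{array}{ll}
e_v\ \text{ and }\ e_\theta\ \text{ on }\{v,\theta\},&\\[2pt]
e_v+e_a\ \text{ on }\{v,a\},\qquad& e_\theta+e_a\ \text{ on }\{\theta,a\},\\[2pt]
e_v+e_b\ \text{ on }\{v,b\},& 2e_\theta+e_b\ \text{ on }\{\theta,b\}.
\end{array}
\]
There are $O(|V|^3)$ tokens and tests, and all factors lie in $\{1,2,3,4,9\}$.

Suppose that the graph has a matching cut. Put $\xi_v=1$ on one side and $\xi_v=-1$ on the other.
For $\theta=(v,a,b)$, put $\xi_\theta=\xi_v/2$ if $b$ is on the side opposite to $v$, and $\xi_\theta=\xi_v$
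otherwise. Let $w_i=|\xi_i|$ for all tokens. A pair on which $\xi$ has one sign satisfies (ii). On a tested
pair with opposite signs, $\xi$ is orthogonal to the imposed vector. For $\{\theta,a\}$ this uses that $a$ and
$b$ are not both opposite to $v$. So $(w,\xi)$ is an obstruction, and the family is not forcing.

Suppose instead that there is no matching cut, and let an admissible AMM pass the tests. For each
$\theta=(v,a,b)$ we have $\theta\leftrightarrow v$. By Lemma~\ref{lem:two}, $\Gamma_{\theta a}=\Gamma_{va}$ and
$\Gamma_{\theta b}=\Gamma_{vb}$, and both groups contain $\R(e_\theta-ce_v)$ for one constant $c>0$. Hence
\[
\Gamma_{va}\supseteq\R(e_v+e_a)+\R(ce_v+e_a),\qquad
\Gamma_{vb}\supseteq\R(e_v+e_b)+\R(2ce_v+e_b).
\]
If $c\ne1$, then $v\leftrightarrow a$. If $c=1$, then $v\leftrightarrow b$. So each vertex has at most one
neighbor outside its own class. If $V$ met two classes, separating the vertices of one class from the rest would
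give a matching cut. Thus $V$ lies in one class, and so do all tokens. By Lemma~\ref{lem:single}, the family is forcing.
\end{proof}

\subsection{Proof of the scale-invariant theorem}\label{app:scale}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
\textbf{Lower bound.}
Let $\T$ be a finite family with the stated property, and let $\tau_*=([n],\one)$. By Lemma~\ref{lem:pool},
$\T\cup\{\tau_*\}$ has no obstruction with $\xi\cdot\one=0$. Lemma~\ref{lem:lattice} with $N=\T\cup\{\tau_*\}$
therefore shows that this family spans $\R^n$. Choose a set $I$ of $n-1$ tests of $\T$ that is independent
modulo $\one$, and put $E=\T\setminus I$ and $N=\{\tau_*\}$. If $E$ were not connected, there would be a vector
with sum zero that is positive on one component and negative on all others. Lemma~\ref{lem:lattice} would then
give an obstruction with $\xi\cdot\one=0$. So $E$ is connected, and $|E|\ge\lceil(n-1)/(k-1)\rceil$.

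\textbf{Upper bound.}
Split $\{1,\dots,n-1\}$ into $\lceil(n-1)/(k-1)\rceil$ nonempty intervals of size at most $k-1$. For each interval
$B$, take the tests with the vectors~\eqref{eq:gens} and scope $B\cup\{1+\max B\}$. This gives the stated number of
tests. A scale-invariant admissible AMM that passes them has $1\to2\to\cdots\to n$.

We show by downward induction on $r$ that the tokens $r,\dots,n$ lie in one class. This is trivial for $r=n$.
Assume it for $r+1$, and consider $\Gamma_{r,r+1}$. It contains $\R e_r$. It contains $\R e_i$ for $i<r$ by
Lemma~\ref{lem:trans}, since $i\to r\to r+1$. For each $l>r+1$ it contains a line $\R(e_l-c_le_{r+1})$ with $c_l>0$,
by Lemma~\ref{lem:two}. It contains $\R\one$ by scale invariance. Since
\[
\one-\sum_{i\le r}e_i-\sum_{l>r+1}(e_l-c_le_{r+1})=\Bigl(1+\sum_{l>r+1}c_l\Bigr)e_{r+1},
\]
it contains $\R e_{r+1}$. So $r+1\to r$, which completes the induction. By Lemma~\ref{lem:single}, the AMM is a
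weighted-product AMM.
\end{proof}

\end{document}
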